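# Exact Dimension Exponents for Conjunctive Queries in Subspace Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace representations score a logical query by projecting a unit embedding onto a subspace. The exact construction of Moreira et al. (2025) spends one dimension on each combination of labels, hence $2^c$ dimensions when all combinations of $c$ labels occur. For this case, we determine the exponent of the least dimension in which every conjunctive query is answered with a fixed error $\varepsilon\in(0,1/2)$. With $\delta=\varepsilon/(1-\varepsilon)$, this dimension is $2^{(1-\delta)c+o(c)}$ if literals may be negated, and $(1+(1-\delta)\delta^{\delta/(1-\delta)})^{c+o(c)}$ if they may not. The lower bounds hold for arbitrary subspaces, and commuting subspaces attain them. This also gives the leading constant of the one-way quantum communication complexity of set disjointness, without prior entanglement. Finally, for queries with negations and a fixed ratio between false and true scores, non-commuting subspaces reach a smaller exponent once true scores may fall to order $1/c$, and not before.

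## 1 INTRODUCTION

This paper asks how many dimensions a subspace representation needs in order to answer conjunctive queries. Consider images annotated with $c$ binary labels. Moreira et al. (2025) encode an image as a unit vector $\mathbf x$ and a proposition $q$ as an orthogonal projection $\mathbf P_q$. They read the score $\langle\mathbf x,\mathbf P_q\mathbf x\rangle$ as the probability that $q$ holds. Under a rank condition on the labels, their loss sends distinct label combinations, or *minterms*, to orthogonal directions, and every proposition is answered exactly.

The price is one dimension per minterm. Their retrieval experiment uses 25 dimensions for five labels, and $2^c$ would be needed if every combination occurred. That experiment, however, asks only for conjunctions of literals, which it reports in two groups: positive queries and queries with negations. A retrieval system can also tolerate some error in its scores. Both relaxations might allow a much smaller space.

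We find the exact exponent for each group. At error $1/3$, positive queries need dimension $(5/4)^{c+o(c)}$, and queries with negations need $2^{c/2+o(c)}$. No encoder or loss can improve on either. The best earlier lower bound that we know for arbitrary subspaces comes from random access codes (Nayak, 1999; Buhrman and de Wolf, 2001). At this error it is about $1.06^c$ for both groups.

Assuming throughout that all $2^c$ minterms must be represented, we make three contributions:

1. We prove a non-asymptotic lower bound on the dimension, by turning long queries with two-sided error into tests of single labels with almost one-sided error (Theorem 3.3).
2. We match it with commuting subspaces. At every fixed error, the exponent is the capacity of a Z-channel for positive queries and of an erasure channel for queries with negations (Theorem 3.5).
3. For queries with negations, we locate the score level at which non-commuting subspaces start to save dimensions (Section 4).

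## 2 RELATED WORK

**Subspace Representations.** Projections were proposed as a model of queries by van Rijsbergen (2004). Moreira et al. (2025) learn commuting projections, and Moreira et al. (2026) learn subspaces that need not commute. Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed for retrieval by inner products of vectors, which is a different scoring rule.

**Random Access Codes.** The score $\langle\mathbf x,\mathbf P_q\mathbf x\rangle$ is the acceptance probability of a quantum measurement, so results on quantum encodings apply. For single literals, the exponent is $1-h(\varepsilon)$, where $h$ is the binary entropy (Nayak, 1999; Ambainis et al., 2002). Recent work refines such codes at finite lengths (Kondo et al., 2026; Tan and Jafar, 2026). For arbitrary propositions, the fat-shattering bound of Cheng et al. (2016) forces the exponent to be 1. Conjunctions lie between these two cases.

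**Set Disjointness.** A positive query holds exactly when its labels are disjoint from those the image lacks. Buhrman and de Wolf (2001) derived the one-way quantum lower bound $(1-h(\varepsilon))c$ for this problem. For classical interactive protocols, Braverman et al. (2013) found the leading constant at vanishing error, and Braverman and Moitra (2013) proved a lower bound linear in $1-2\varepsilon$. Dagan et al. (2018) found the order of the saving at small error, using protocols with one-sided error on each coordinate. Our commuting constructions use that idea too. Molinaro et al. (2013) extract a low-error protocol for one coordinate from a protocol for many, which is close in spirit to our reduction. Their protocols are classical and output every coordinate's answer.

## 3 THE DIMENSION OF CONJUNCTIVE QUERIES

### 3.1 A Channel Formulation

A minterm is a vector $y\in\{0,1\}^c$, and a literal is a condition $y_j=0$ or $y_j=1$. For $1\le s\le c$, let $\mathcal Q_s^{\pm}$ be the set of conjunctions of at most $s$ literals on distinct labels. Let $\mathcal Q_s^{+}$ be the subset that uses only literals $y_j=1$. We write $\star$ for either symbol and call a literal *admissible* if $\mathcal Q_s^\star$ allows it. Logarithms written $\log$ are in base 2.

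For $0<b<a\le1$, an *$(a,b)$-representation* of $\mathcal Q$ consists of unit vectors $\mathbf x_y\in\mathbb R^d$ and orthogonal projections $\mathbf P_q$ such that, for all $y\in\{0,1\}^c$ and $q\in\mathcal Q$,

$$
\langle\mathbf x_y,\mathbf P_q\mathbf x_y\rangle\ge a\ \text{ if $y$ satisfies $q$},\qquad
\langle\mathbf x_y,\mathbf P_q\mathbf x_y\rangle\le b\ \text{ otherwise}.\tag{1}
$$

The empty conjunction is assigned $\mathbf I$. Denote the least such $d$ by $d(\mathcal Q;a,b)$, and by $d_{\rm com}(\mathcal Q;a,b)$ when the projections must commute. Error $\varepsilon$ means $(a,b)=(1-\varepsilon,\varepsilon)$. We always write $\delta=b/a$.

The exponents can be guessed as follows. Suppose the embedding forgets each label with probability $\delta$, and a query is rejected only if a remembered label contradicts it. True queries then always pass, and false ones pass with probability at most $\delta$. Multiplying all scores by $a$ gives (1). For positive queries, only absent labels need to be remembered. These two ways of forgetting are the erasure channel and the Z-channel, with capacities

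$$
C_\pm(\delta)=1-\delta,\qquad C_+(\delta)=\log\!\Big(1+(1-\delta)\,\delta^{\delta/(1-\delta)}\Big).\tag{2}
$$

We will prove that these are the optimal exponents. Table 1 places them between the known cases.

**Table 1:** The limit of $(\log d)/c$ at error $\varepsilon$.

| Queries | Exponent | $\varepsilon=0.1$ | $\varepsilon=1/3$ | $\varepsilon=0.45$ |
|---|---|---|---|---|
| Single literals (known) | $1-h(\varepsilon)$ | 0.531 | 0.082 | 0.007 |
| **Positive conjunctions** | $C_+(\varepsilon/(1-\varepsilon))$ | **0.745** | **0.322** | **0.103** |
| **Conjunctions with negations** | $(1-2\varepsilon)/(1-\varepsilon)$ | **0.889** | **0.500** | **0.182** |
| All propositions (known) | $1$ | 1 | 1 | 1 |

### 3.2 Lower Bounds and Matching Constructions

We now state the results, with proofs in Appendix B. The lower bounds hold in a larger model. In a *generalized* representation, $\mathbf x_y$ is a complex matrix with $d$ rows and unit Frobenius norm, and $\mathbf P_q$ is any *effect*, that is, a matrix with $\mathbf 0\preceq\mathbf P_q\preceq\mathbf I$. The inner product in (1) is then the Frobenius one. This model covers mixed states and general two-outcome measurements.

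The first step reveals a small set $R$ of labels and averages the projections of the true queries supported on $R$. Adding one more true literal usually changes this average very little, whereas adding a false one lowers the score. Whitening by the average therefore yields a test that true literals almost always pass.

**Lemma 3.1** (Whitening). *Take a generalized $(a,\delta a)$-representation of $\mathcal Q_s^\star$. Let $\tau\in(0,1]$, and suppose that either*

- *(i) $\tau\ge2(as)^{-1/3}$, or*
- *(ii) the $\mathbf P_q$ commute and $\tau\ge\sqrt{18\ln(1/a)/s}$.*

*Then, for every $y$ and every set $R$ of $s-1$ labels, there is a unit element $\mathbf u_{y,R}$ of the embedding space, and there is an effect $\mathbf T_\ell$ for each admissible literal $\ell$ on a label outside $R$, with the following properties.*

1. *$\mathbf T_\ell$ depends only on $\ell$, $R$ and the restriction $y_R$.*
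2. *If $y$ violates $\ell$, then $\langle\mathbf u_{y,R},\mathbf T_\ell\mathbf u_{y,R}\rangle\le\delta+\tau$.*
3. *Put $e(y,R,j)=1-\langle\mathbf u_{y,R},\mathbf T_\ell\mathbf u_{y,R}\rangle$ if $y$ satisfies an admissible literal $\ell$ on label $j$, and $e(y,R,j)=0$ otherwise. For every $y$, the mean of $e(y,R,j)$ over uniform $R$ and $j\notin R$ is at most $\tau$.*

When negations are allowed, each label has two tests. They need not commute, so they cannot simply be performed together. We combine them through the next inequality, in which $H$ is the von Neumann entropy. Its commuting case is due to Lin (1991).

**Lemma 3.2** (Overlap). *For any density matrices $\rho_0,\rho_1$,*

$$
H\Big(\frac{\rho_0+\rho_1}2\Big)-\frac{H(\rho_0)+H(\rho_1)}2\ \ge\ 1-\operatorname{Tr}\big(\rho_0^{1/2}\rho_1^{1/2}\big).
$$

Lemmas 3.1 and 3.2 show that the whitened embedding carries almost $C_\star(\delta)$ bits about a typical unrevealed label. Summing over labels gives the lower bound.

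**Theorem 3.3.** *Every generalized $(a,\delta a)$-representation of $\mathcal Q_s^\star$ in dimension $d$ satisfies*

$$
\log d\ \ge\ (c-s+1)\Big(C_\star(\delta)-5(as)^{-1/6}\Big).\tag{3}
$$

*If the $\mathbf P_q$ commute, then $5(as)^{-1/6}$ may be replaced by $7(\ln(1/a)/s)^{1/4}$.*

A representation of $\mathcal Q_s^\star$ also represents all shorter queries, so (3) may be applied with any smaller $s$. Coordinate subspaces match the resulting bound.

**Lemma 3.4** (Coordinate subspaces). *Fix $\delta\in(0,1)$. Uniformly in $a\in(0,1]$,*

$$
d_{\rm com}(\mathcal Q_c^\pm;a,\delta a)\le c\,2^{\lceil(1-\delta)c\rceil}+1,\qquad
d_{\rm com}(\mathcal Q_c^+;a,\delta a)\le2^{C_+(\delta)c+o(c)}.
$$

*In both constructions, $\mathbf P_q$ is the product of the projections of the literals of $q$.*

Together, the two bounds give the main result.

**Theorem 3.5.** *Fix $\delta\in(0,1)$ and $\star\in\{+,\pm\}$. Let $c\to\infty$, and let $s\le c$ and $a\in(0,1]$ vary with $c$ so that $as\to\infty$. Then*

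$$
\lim\frac{\log d(\mathcal Q_s^\star;a,\delta a)}c=\lim\frac{\log d_{\rm com}(\mathcal Q_s^\star;a,\delta a)}c=C_\star(\delta).
$$

At a fixed error, the hypothesis only asks that $s\to\infty$. Queries whose length grows arbitrarily slowly thus have the same exponent as queries of every length.

**Corollary 3.6** (Set disjointness). *Fix $\varepsilon\in(0,1/2)$. The one-way quantum communication complexity of disjointness on $c$ elements, with error $\varepsilon$ and no prior entanglement, is $C_+(\varepsilon/(1-\varepsilon))\,c+o(c)$. A classical private-coin protocol attains this bound.*

**Comparison with the Boolean Lattice.** Moreira et al. (2025) represent conjunction by a product of commuting projections and negation by $\mathbf I-\mathbf P$. Under both rules, the $2^c$ minterm queries have mutually orthogonal projections. These are nonzero whenever $a>0$, so $d\ge2^c$ at any error. Lemma 3.4 keeps the product rule but lets the subspaces of a literal and its negation overlap. By Theorem 3.5, at a fixed error, giving up the product rule or commutativity as well does not reduce the exponent further.

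**Comparison with Random Access Codes.** As $\varepsilon\to1/2$, the earlier exponent $1-h(\varepsilon)$ vanishes quadratically in $1-2\varepsilon$. Both exponents in (2) vanish linearly, so the improvement is by an unbounded factor.

## 4 NON-COMMUTING SUBSPACES

Retrieval compares scores with one another, so one might keep the ratio $\delta$ fixed and let $a$ be small. Theorem 3.5 says that this does not help while $as\to\infty$. For queries with negations, that condition is sharp.

**Theorem 4.1.** *Let $\delta\in(0,1)$, $K>0$ and $\mu=\min\{\delta,1-\delta,1/K\}$. There is an $s_0=s_0(\delta,K)$ such that, for all $c\ge s\ge s_0$ and $0<a\le K/s$,*

$$
\log d(\mathcal Q_s^\pm;a,\delta a)\le\Big(1-\delta-\frac\mu{12}\Big)c.
$$

The construction stores a fraction of the labels in non-orthogonal vectors, which can be compressed as in Schumacher (1995). The query direction is then tilted so that a single violated literal cancels exactly. The same cancellation appears in the nondeterministic quantum algorithm of de Wolf (2003) for testing that a Hamming weight differs from one. The tilt costs a factor of order $s$ in the score.

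Commuting subspaces cannot reproduce this saving, because their lower bound survives at much smaller scores.

**Corollary 4.2** (Threshold for non-commutativity). *Fix $\delta\in(0,1)$. Let $c\ge s\to\infty$ with $\ln(1/a)=o(s)$. Then*

$$
\log d_{\rm com}(\mathcal Q_s^\pm;a,\delta a)=(1-\delta)c+o(c).
$$

*The same formula holds for $d(\mathcal Q_s^\pm;a,\delta a)$ if and only if $as\to\infty$.*

## 5 CONCLUSION

We determined how far one dimension per minterm can be reduced when all minterms occur and only conjunctions are queried. At any fixed error the dimension remains exponential, and its exponent is the capacity of a channel that depends on whether negations are allowed. Commuting subspaces attain this exponent. For queries with negations and a fixed score ratio, they remain optimal until the score of a true query falls to the order of the inverse query length.

**Limitations and Future Work.** The guarantees are worst-case over all $2^c$ minterms, and datasets with few label combinations can need far less. The constructions show that the representations exist, not that a particular loss learns them. The error term in (3) is too large to be informative for a handful of labels. We have not found the exact exponent when $as$ stays bounded, nor shown that the condition $as\to\infty$ is necessary for positive queries.

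## References

Ambainis, A., Nayak, A., Ta-Shma, A., and Vazirani, U. (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4).

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Braverman, M., Garg, A., Pankratov, D., and Weinstein, O. (2013). From information to exact communication. *STOC*.

Braverman, M. and Moitra, A. (2013). An information complexity approach to extended formulations. *STOC*.

Buhrman, H. and de Wolf, R. (2001). Communication complexity lower bounds by polynomials. *CCC*.

Cheng, H.-C., Hsieh, M.-H., and Yeh, P.-C. (2016). The learnability of unknown quantum measurements. *Quantum Information and Computation*, 16. arXiv:1501.00559.

Dagan, Y., Filmus, Y., Hatami, H., and Li, Y. (2018). Trading information complexity for error. *Theory of Computing*, 14.

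de Wolf, R. (2003). Nondeterministic quantum query and communication complexities. *SIAM Journal on Computing*, 32(3).

Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1).

Kondo, R., Sato, Y., Yano, H., Maeda, Y., Ito, K., and Yamamoto, N. (2026). Random access codes: Explicit constructions, optimality, and classical-quantum gaps. arXiv:2604.21274.

Lin, J. (1991). Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1).

Molinaro, M., Woodruff, D., and Yaroslavtsev, G. (2013). Beating the direct sum theorem in communication complexity with implications for sketching. *SODA*.

Moreira, G., Marques, M., Costeira, J. P., and Hauptmann, A. (2025). Learning visual-semantic subspace representations. *AISTATS*. arXiv:2405.16213.

Moreira, G., Marinho, Z., Marques, M., Costeira, J. P., and Xiong, C. (2026). Native hierarchical and compositional representations with subspace embeddings. *KDD*. arXiv:2508.16687.

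Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. *FOCS*.

Nielsen, M. and Chuang, I. (2000). *Quantum Computation and Quantum Information*. Cambridge University Press.

Nussbaum, M. and Szkoła, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *Annals of Statistics*, 37(2).

Schumacher, B. (1995). Quantum coding. *Physical Review A*, 51(4).

Tan, S. and Jafar, S. A. (2026). Optimal average success probabilities of binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes. arXiv:2607.10414.

van Rijsbergen, C. J. (2004). *The Geometry of Information Retrieval*. Cambridge University Press.

Weller, O., Boratko, M., Naim, I., and Lee, J. (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

## A Definitions and Standard Facts

A *density matrix* is a positive semidefinite matrix $\rho$ of trace one, and its entropy is $H(\rho)=-\operatorname{Tr}\rho\log\rho$. Norms are Euclidean or Frobenius. If $\mathbf u$ has $d$ rows and unit norm, then $\mathbf u\mathbf u^*$ is a density matrix on $\mathbb C^d$, and $\langle\mathbf u,\mathbf T\mathbf u\rangle=\operatorname{Tr}(\mathbf T\mathbf u\mathbf u^*)$. Every effect satisfies $\mathbf T^2\preceq\mathbf T$.

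**Definition A.1** (Z-channel). The Z-channel with parameter $\delta$ sends input 1 to output 1. It sends input 0 to output 1 with probability $\delta$, and to 0 otherwise. If the input is 0 with probability $\pi$, its mutual information is
$$F(\pi,\delta)=h(\pi(1-\delta))-\pi h(\delta).$$
By data processing, $F$ is non-increasing in $\delta$. The standard capacity formula is $\max_\pi F(\pi,\delta)=C_+(\delta)$.

**Fact A.2** (Holevo information). Let $Y_1,\dots,Y_n$ be independent bits, and let $\rho_Y$ be a density matrix on $\mathbb C^d$ that depends on them. Put
$$\chi_j=H(\mathbb E\rho_Y)-\mathbb E\,H(\mathbb E[\rho_Y\mid Y_j]).$$
Then $\sum_j\chi_j\le\log d$. Moreover, the outcome $W$ of any fixed measurement of $\rho_Y$ satisfies $I(Y_j;W)\le\chi_j$. The first claim follows from the chain rule and strong subadditivity, and the second is Holevo's bound (Nielsen and Chuang, 2000, Chapters 11–12).

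**Fact A.3** (Lin, 1991). For $t\in[0,1]$, $h(t)\le2\sqrt{t(1-t)}$.

**Fact A.4** (Golden–Thompson; Bhatia, 1997, Section IX.3). Hermitian matrices satisfy $\operatorname{Tr}e^{\mathbf A+\mathbf B}\le\operatorname{Tr}(e^{\mathbf A}e^{\mathbf B})$.

**Fact A.5** (Level-one inequality). If $\sigma$ is uniform on $\{\pm1\}^s$ and $g(\sigma)\in[0,1]$ has mean $m>0$, then $\sum_j(\mathbb E\,\sigma_jg)^2\le2m^2\ln(1/m)$.

We recall the argument of Impagliazzo et al. (2014). The density $g/m$ has relative entropy at most $\ln(1/m)$ with respect to the uniform law. This is at least the sum of the relative entropies of its marginals. By Pinsker's inequality, the $j$th of these is at least $(\mathbb E\,\sigma_jg/m)^2/2$.

## B Proofs

### B.1 Proof of Lemma 3.1

Fix $y$, and write $\mathbf x=\mathbf x_y$ and $\theta=\tau a$. For a set $S$ of at most $s$ labels, let $q(S)$ be the conjunction of the admissible literals on $S$ that $y$ satisfies. With $S$ a uniform subset of $R$, define

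$$
\mathbf B=\theta\mathbf I+\mathbb E_S\mathbf P_{q(S)},\qquad
\mathbf A_\ell=\theta\mathbf I+\mathbb E_S\mathbf P_{q(S)\wedge\ell},\qquad
\mathbf M_\ell=\mathbf B^{-1/2}\mathbf A_\ell\mathbf B^{-1/2}.
$$

All these queries belong to $\mathcal Q_s^\star$. Obtain $\mathbf T_\ell$ from $\mathbf M_\ell$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$, and set

$$
\mathbf u=\mathbf u_{y,R}=\mathbf B^{1/2}\mathbf x/\langle\mathbf x,\mathbf B\mathbf x\rangle^{1/2}.
$$

Property 1 holds by construction. If $y$ violates $\ell$, it satisfies every $q(S)$ and violates every $q(S)\wedge\ell$. This gives property 2:

$$
\langle\mathbf u,\mathbf T_\ell\mathbf u\rangle\le\langle\mathbf u,\mathbf M_\ell\mathbf u\rangle
=\frac{\langle\mathbf x,\mathbf A_\ell\mathbf x\rangle}{\langle\mathbf x,\mathbf B\mathbf x\rangle}\le\frac{\delta a+\theta}a=\delta+\tau.
$$

For property 3, condition on the $s$-set $J=R\cup\{j\}$, so that $j$ is uniform in $J$. Write $e_j=e(y,J\setminus\{j\},j)$. From now on, let $S$ be a uniform subset of $J$. Put $\sigma_j=1$ if $j\in S$ and $\sigma_j=-1$ otherwise, and define

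$$
\beta=\mathbb E\langle\mathbf x,\mathbf P_{q(S)}\mathbf x\rangle,\qquad
\mathbf v_j=\mathbb E[\sigma_j\mathbf P_{q(S)}\mathbf x].
$$

Note that $\beta\ge a\ge\theta$. If $y$ satisfies no admissible literal on $j$, then $e_j=0$ and the bounds on $e_j$ below are trivial. Otherwise let $\ell$ be that literal. Conditioning on whether $j\in S$ gives, for $R=J\setminus\{j\}$,

$$
(\mathbf A_\ell-\mathbf B)\mathbf x=2\mathbf v_j,\qquad
\langle\mathbf x,\mathbf B\mathbf x\rangle=\theta+\beta-\langle\mathbf x,\mathbf v_j\rangle.\tag{4}
$$

*Case (i).* The matrix $\mathbf I-\mathbf T_\ell$ is the positive part of $\mathbf I-\mathbf M_\ell$. Since $\mathbf B\succeq\theta\mathbf I$,

$$
e_j\le\|(\mathbf I-\mathbf M_\ell)\mathbf u\|
=\frac{\|\mathbf B^{-1/2}(\mathbf B-\mathbf A_\ell)\mathbf x\|}{\langle\mathbf x,\mathbf B\mathbf x\rangle^{1/2}}
\le\frac{2\|\mathbf v_j\|}{\sqrt{\theta\langle\mathbf x,\mathbf B\mathbf x\rangle}}.
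$$

If $\|\mathbf v_j\|\le\beta/2$, then (4) gives $\langle\mathbf x,\mathbf B\mathbf x\rangle\ge\beta/2$. If not, then $e_j\le1\le2\|\mathbf v_j\|/\beta\le2\|\mathbf v_j\|/\sqrt{\theta\beta}$. In both cases,

$$
e_j\le\sqrt8\,\|\mathbf v_j\|/\sqrt{\theta\beta}.
$$

The signs $\sigma_j$ are orthonormal, so Bessel's inequality gives

$$
\sum_{j\in J}\|\mathbf v_j\|^2\le\mathbb E\|\mathbf P_{q(S)}\mathbf x\|^2\le\beta.
$$

By Cauchy–Schwarz, $\frac1s\sum_je_j\le\sqrt{8/(\tau as)}$. This is at most $\tau$ under (i).

*Case (ii).* Work in a common eigenbasis of the $\mathbf P_q$. Let $w_k$ be the squared norm of row $k$ of $\mathbf x$, so that $\sum_kw_k=1$. Put

$$
g_k=(\mathbf P_{q(S)})_{kk},\qquad m_k=\mathbb E g_k,\qquad t_j=\sum_kw_k|\mathbb E\,\sigma_jg_k|.
$$

Then $\beta=\sum_kw_km_k$. All the matrices are diagonal, and $(\mathbf A_\ell-\mathbf B)_{kk}=2\,\mathbb E\,\sigma_jg_k$. Hence

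$$
e_j\langle\mathbf x,\mathbf B\mathbf x\rangle=\sum_kw_k\max\{(\mathbf B-\mathbf A_\ell)_{kk},0\}\le2t_j,
\qquad\langle\mathbf x,\mathbf B\mathbf x\rangle\ge\beta-t_j.
$$

If $t_j\le\beta/3$, these give $e_j\le3t_j/\beta$. If not, the same bound follows from $e_j\le1$. Fact A.5 and Cauchy–Schwarz give the first inequality below, with terms where $m_k=0$ omitted:

$$
\frac1s\sum_jt_j\le\sum_kw_km_k\sqrt{\frac{2\ln(1/m_k)}s}\le\beta\sqrt{\frac{2\ln(1/\beta)}s}.
$$

The second uses Cauchy–Schwarz and the concavity of $m\ln(1/m)$. Since $\beta\ge a$, we obtain $\frac1s\sum_je_j\le\sqrt{18\ln(1/a)/s}\le\tau$. ∎

### B.2 Proof of Lemma 3.2

Let $\mathbf A=\rho_0/2$ and $\mathbf B=\rho_1/2$ have orthonormal eigenbases $\{\mathbf a_i\}$ and $\{\mathbf b_k\}$, with eigenvalues $\alpha_i$ and $\beta_k$. Following Nussbaum and Szkoła (2009), we pair the eigenvalues using the doubly stochastic weights $O_{ik}=|\langle\mathbf a_i,\mathbf b_k\rangle|^2$. Consider the inequality

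$$
\operatorname{Tr}\varphi(\mathbf A+\mathbf B)\le\sum_{i,k}O_{ik}\,\varphi(\alpha_i+\beta_k).\tag{5}
$$

It is an equality for affine $\varphi$, and it is Fact A.4 for $\varphi(z)=e^{-tz}$. For $z\ge0$,

$$
z\ln z=\int_0^\infty\big(e^{-tz}-1+z(1-e^{-t})\big)\frac{dt}{t^2},
$$

because both sides are continuous, vanish at 0 and 1, and have second derivative $1/z$. Thus (5) holds for $\varphi(z)=z\log z$.

Let $\chi$ be the left side of the lemma. Using (5) and then Fact A.3,

$$
\begin{aligned}
1-\chi&=\operatorname{Tr}\varphi(\mathbf A+\mathbf B)-\operatorname{Tr}\varphi(\mathbf A)-\operatorname{Tr}\varphi(\mathbf B)\\
&\le\sum_{i,k}O_{ik}(\alpha_i+\beta_k)\,h\Big(\frac{\alpha_i}{\alpha_i+\beta_k}\Big)
\le2\sum_{i,k}O_{ik}\sqrt{\alpha_i\beta_k}
=\operatorname{Tr}\big(\rho_0^{1/2}\rho_1^{1/2}\big).
\end{aligned}
$$

Terms with $\alpha_i=\beta_k=0$ are read as zero. ∎

### B.3 Proof of Theorem 3.3

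We show that every $\tau$ allowed in Lemma 3.1 satisfies

$$
\log d\ge(c-s+1)\big(C_\star(\delta)-3\sqrt\tau\big).\tag{6}
$$

This is trivial for $\tau>1$. Both claims then follow from $3\sqrt2<5$ and $3\cdot18^{1/4}<7$, letting $\tau\downarrow0$ in the commuting case if $a=1$.

Draw a minterm $Y$ with independent, identically distributed labels, whose law is chosen below. Draw $(R,j)$ uniformly and independently of $Y$, and put $\Xi=(R,Y_R,j)$. For fixed $R$ and $Y_R$, apply Fact A.2 to the states $\mathbf u_{Y,R}\mathbf u_{Y,R}^*$ and the $c-s+1$ remaining labels. Averaging gives

$$
\log d\ge(c-s+1)\,\mathbb E\chi_j,\tag{7}
$$

where $\chi_j$ is a function of $\Xi$. By property 1, the tests $\mathbf T_\ell$ for label $j$ are also functions of $\Xi$.

*Queries with negations.* Take uniform labels and condition on $\Xi$. For $v\in\{0,1\}$, let $\rho_v$ be the mean state given $Y_j=v$, and let $\mathbf T_v$ be the test of the literal $y_j=v$. Put $\eta_v=\operatorname{Tr}((\mathbf I-\mathbf T_v)\rho_v)$. Properties 2 and 3 say that

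$$
\operatorname{Tr}(\mathbf T_v\rho_{1-v})\le\delta+\tau,\qquad\mathbb E\,\frac{\eta_0+\eta_1}2\le\tau.
$$

By cyclicity of the trace,

$$
\begin{aligned}
\operatorname{Tr}\big(\rho_0^{1/2}\rho_1^{1/2}\big)
={}&\operatorname{Tr}\big(\rho_0^{1/2}\mathbf T_1\cdot\rho_1^{1/2}\mathbf T_0\big)
+\operatorname{Tr}\big((\mathbf I-\mathbf T_0)\rho_0^{1/2}\cdot\rho_1^{1/2}\big)\\
&+\operatorname{Tr}\big(\mathbf T_0\rho_0^{1/2}\cdot(\mathbf I-\mathbf T_1)\rho_1^{1/2}\big).
\end{aligned}
$$

Apply Cauchy–Schwarz at each dot, using $\|\mathbf T\rho^{1/2}\|^2\le\operatorname{Tr}(\mathbf T\rho)$ for an effect $\mathbf T$. The three terms have modulus at most $\delta+\tau$, $\sqrt{\eta_0}$ and $\sqrt{\eta_1}$. Lemma 3.2 and the concavity of the square root give

$$
\mathbb E\chi_j\ge1-\delta-\tau-2\sqrt\tau\ge C_\pm(\delta)-3\sqrt\tau.
$$

*Positive queries.* Let each label be 0 with the probability $\pi$ that maximizes $F(\pi,\delta)$, and put $V=Y_j$. Measure the state with the test of the literal $y_j=1$, and let $W\in\{0,1\}$ indicate acceptance. Since $V$ is independent of $\Xi$, Fact A.2 gives

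$$
\mathbb E\chi_j\ge I(V;W\mid\Xi)\ge I(V;W).
$$

Properties 2 and 3 say that $\Pr(W=1\mid V=0)\le\delta+\tau$ and $\Pr(V=1,W=0)\le\tau$. Using extra randomness, we can therefore change $W$ on an event of probability at most $2\tau$ to obtain a bit $W'$ with

$$
\Pr(W'=1\mid V=1)=1,\qquad\Pr(W'=1\mid V=0)\le\delta.
$$

This is a Z-channel with parameter at most $\delta$, so $I(V;W')\ge C_+(\delta)$. The bit $W'$ is determined by $W$ and the indicator of $W\ne W'$. Hence, by Fact A.3,

$$
I(V;W)\ge I(V;W')-h(\Pr(W\ne W'))\ge C_+(\delta)-2\sqrt{2\tau}.
$$

In both cases, (7) yields (6). ∎

### B.4 Proof of Lemma 3.4

It suffices to treat $a=1$. For smaller $a$, replace $\mathbf x_y$ by $(\sqrt a\,\mathbf x_y,\sqrt{1-a})$, and extend the projection of each nonempty query by zero on the new coordinate. This multiplies its scores by $a$ and costs one dimension.

*Queries with negations.* Let $k=\lceil(1-\delta)c\rceil$, and let $U_1,\dots,U_c$ be the cyclic shifts of an interval of $k$ labels. Use one coordinate for each pair $(t,z)$ with $z\in\{0,1\}^{U_t}$. Set

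$$
\mathbf x_y=c^{-1/2}\sum_{t=1}^c\mathbf e_{(t,\,y_{U_t})}.
$$

Let $\mathbf P_q$ keep the coordinates $(t,z)$ for which $z$ violates no literal of $q$. A true query has score 1. A violated label lies in $k$ of the $c$ intervals, so a false query has score at most $1-k/c\le\delta$.

*Positive queries.* Let $\xi=c^{-1/4}$, with $c$ large enough that $\xi\le\delta$. For $0\le w\le c$, put

$$
k_w=\lceil(1-\delta+\xi)w\rceil,\qquad r_w=\binom w{k_w}\Big/\binom c{k_w}.
$$

For each $w$, draw $\lceil c^2/r_w\rceil$ independent uniform $k_w$-subsets of the labels. Each draw is one coordinate. If the zero set $Z$ of $y$ has size $w$, let $\mathbf x_y$ be the normalized indicator of the draws of level $w$ contained in $Z$. Let $\mathbf P_q$ keep the draws disjoint from the labels of $q$.

The number of draws of level $w$ inside $Z$ is binomial with mean at least $c^2$. By the Chernoff bound, it is at least $c^2/2$ except with probability $e^{-c^2/8}$. Given which draws these are, they are independent uniform $k_w$-subsets of $Z$. Each misses a given $j\in Z$ with probability at most $\delta-\xi$. By Hoeffding's inequality, the fraction missing $j$ then exceeds $\delta$ with probability at most $e^{-\xi^2c^2}=e^{-c^{3/2}}$.

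For large $c$, a union bound over $y$ and $j$ gives an outcome in which none of these exceptions occurs. True queries then have score 1. A false query contains some $j\in Z$, so its score is at most $\delta$.

The function $(\kappa,\pi)\mapsto h(\kappa)-\pi h(\kappa/\pi)$ extends continuously to the compact set $0\le\kappa\le\pi\le1$. The entropy estimates for binomial coefficients therefore give, uniformly in $w$,

$$
\log(1/r_w)\le cF(w/c,\delta)+o(c)\le cC_+(\delta)+o(c).
$$

Summing over the $c+1$ levels proves the dimension bound.

In both constructions, a coordinate is kept by $q$ exactly when it is kept by every literal of $q$. This is the product rule. ∎

### B.5 Proofs of Theorem 3.5 and Corollary 3.6

Lemma 3.4 gives the upper bound in Theorem 3.5. For the lower bound, apply (3) with $s'=\lceil\sqrt{s/a}\,\rceil$ in place of $s$. Since $as\to\infty$, we have $s'=o(s)$, hence $s'=o(c)$, and $as'\ge\sqrt{as}\to\infty$. Thus $\log d\ge C_\star(\delta)c-o(c)$.

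For the corollary, identify Alice's set with the zero set of $y$, and Bob's set with the labels of a positive query. A one-way protocol with messages of dimension $d$ consists of states $\rho_y$ and accepting effects $\mathbf P_q$. Taking $\mathbf x_y=\rho_y^{1/2}$ gives a generalized $(1-\varepsilon,\varepsilon)$-representation, to which the same lower bound applies.

Conversely, take the representation of Lemma 3.4. Alice sends coordinate $k$ with probability $(\mathbf x_y)_k^2$, and Bob accepts if $\mathbf P_q$ keeps it. The acceptance probability equals the score. ∎

### B.6 Proof of Theorem 4.1

By the rescaling in Appendix B.4, we may assume $a=K/s$. It is also enough to construct real effects. At the cost of doubling the dimension, $\mathbf x$ can be replaced by $(\mathbf x,\mathbf 0)$ and an effect $\mathbf E$ by the projection

$$
\begin{bmatrix}\mathbf E&(\mathbf E-\mathbf E^2)^{1/2}\\(\mathbf E-\mathbf E^2)^{1/2}&\mathbf I-\mathbf E\end{bmatrix}.
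$$

All asymptotic statements below are for $s\to\infty$, uniformly in $c\ge s$.

*Partitions.* Take a prime $p\ge c$ with $p=c+o(c)$. Add dummy labels fixed at zero, and identify the labels with $\mathbb F_p$. Let $f=\delta-\mu/10$. Split the labels into $\lfloor fp\rfloor$ *erased* labels, $n=\lfloor\mu p\rfloor$ *blurred* labels and $k$ *kept* labels. This is possible because $f>0$ and $f+\mu\le1$.

Apply each of the $p(p-1)$ affine permutations of $\mathbb F_p$ to this partition. Under a uniform permutation, a given label is erased with probability at most $f$ and blurred with probability at most $\mu$. The images of two distinct labels form a uniform pair of distinct elements. Hence, if $N$ is the set of blurred labels of a given query, $|N|$ has mean and variance at most $\mu s$. Chebyshev's inequality gives

$$
\Pr(|N|>2\mu s)\le1/(\mu s).\tag{8}
$$

*Embeddings.* Let $\psi_0=(\sqrt3/2,\,1/2)$ and $\psi_1=(\sqrt3/2,\,-1/2)$. Define unit vectors $\psi_v^\perp$, orthogonal to $\psi_v$, by

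$$
\psi_{1-v}=\tfrac12\psi_v+\tfrac{\sqrt3}2\psi_v^\perp.
$$

For each permutation, form the unit vector

$$
\mathbf e_{y_{\rm kept}}\otimes\bigotimes_{j\text{ blurred}}\psi_{y_j}\ \in\ \mathbb R^{2^k}\otimes(\mathbb R^2)^{\otimes n}.
$$

Let $\mathbf x_y$ be the direct sum of these vectors, divided by $\sqrt{p(p-1)}$.

*Effects.* Let $q$ have literals $y_j=z_j$. In a given block, define a vector on the factors indexed by $N$:

$$
\phi=\bigotimes_{j\in N}\psi_{z_j}-\frac1{\sqrt3}\sum_{j\in N}\psi_{z_j}^\perp\otimes\bigotimes_{i\in N\setminus\{j\}}\psi_{z_i}.
$$

Each factor sits at the position of its label, and $\phi=1$ if $N$ is empty. The summands are orthogonal, so $\|\phi\|^2=1+|N|/3$. If $y$ violates exactly $w$ of the literals on $N$, then

$$
\Big\langle\phi,\bigotimes_{j\in N}\psi_{y_j}\Big\rangle=(1-w)2^{-w}.\tag{9}
$$

The square of (9) is 1 for $w=0$ and at most $1/16$ for every $w\ge1$.

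Put $a'=(1+\mu/80)a$. The effect of $q$ is block diagonal. On a block with $|N|>2\mu s$, it is zero. On any other block, it is the tensor product of three operators:

- the coordinate projection that checks the kept literals;
- $a'\phi\phi^\top$ on the factors indexed by $N$;
- the identity on the other blurred factors.

This is an effect for large $s$, because $\mu K\le1$ gives $a'\|\phi\|^2\le\frac{81}{80}\big(\frac Ks+\frac23\big)\le1$.

*Scores.* By (8) and (9), for large $s$ a true query has score at least

$$
a'\big(1-1/(\mu s)\big)\ge(1+\mu/160)\,a.
$$

For a false query, fix one violated label. A block has score 0 if that label is kept, at most $a'/16$ if it is blurred, and at most $a'$ if it is erased. The total score is therefore at most

$$
a'(f+\mu/16)=(1+\mu/80)(\delta-3\mu/80)\,a\le(\delta-\mu/40)\,a.
$$

*Compression.* Index the standard basis of $(\mathbb R^2)^{\otimes n}$ by binary strings, with 1 marking the second coordinate. Whatever $y$ is, the squared coordinates of $\bigotimes_j\psi_{y_j}$ form the law of $n$ independent Bernoulli$(1/4)$ bits. In each block, retain only the strings of weight at most $n/4+n^{2/3}$. By Hoeffding's inequality, this discards squared norm at most $e^{-2n^{1/3}}$.

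Renormalize the embeddings and compress the effects to the retained coordinates. Each embedding moves by at most $\sqrt2\,e^{-n^{1/3}}$, so each score changes by at most $3e^{-n^{1/3}}$. This is $o(a)$, since $a\ge K/c$ and $n\sim\mu c$. Hence (1) still holds with $b=\delta a$ for large $s$.

At most $2^{nh(1/4+n^{-1/3})}$ strings are retained. Including the doubling and the rescaling coordinate, $d\le2p^2\,2^k\,2^{nh(1/4+n^{-1/3})}+1$. Since $h(1/4)<0.812$,

$$
\frac{\log d}c\le1-f-\mu+\mu h(1/4)+o(1)\le1-\delta-0.088\mu+o(1).
$$

This is at most $1-\delta-\mu/12$ for large $s$. ∎

### B.7 Proof of Corollary 4.2

Put $s'=\lceil\sqrt{s(1+\ln(1/a))}\,\rceil$. Then $s'=o(s)$ and $\ln(1/a)=o(s')$. The commuting case of Theorem 3.3, applied with $s'$, gives $\log d_{\rm com}\ge(1-\delta)c-o(c)$. Lemma 3.4 gives the matching upper bound.

If $as\to\infty$, Theorem 3.5 gives the same formula for $d$. Otherwise $as\le K$ along a subsequence, for some constant $K$. On that subsequence, Theorem 4.1 bounds the exponent strictly below $1-\delta$. ∎
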